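# A Short Proof of Polynomial Regret Concentration of UCB for Non-Deterministic State Transitions

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for Monte Carlo Tree Search (MCTS) rest on a statement about a single node: if the rewards below the node concentrate polynomially, so does the reward that the Upper Confidence Bound (UCB) algorithm collects there. Cömer et al. (2025) proved this for random state transitions by reducing it to a theorem of Shah, Xie, and Xu (2020). We give a complete proof of about one page that replaces both the reduction and the theorem it relies on. Its only outside ingredient is Hoeffding's inequality. The main step is to evaluate the exploration bonus at one fixed time and take a union bound. The argument also raises the tail exponent from $\alpha-1$ to $\alpha$.

## Introduction

MCTS plans by running a bandit algorithm at each node of a search tree (Kocsis and Szepesvári 2006). The rewards of a node come from descendants that are still learning, so they are neither independent nor stationary. Shah, Xie, and Xu (2020) showed that, with a polynomial exploration bonus, polynomial concentration still passes from children to their parent. Cömer et al. (2025) proved the corresponding theorem for actions with random outcomes.

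How much work does this theorem need? The existing proof has two parts. The part imported from Shah, Xie, and Xu bounds the expected number of suboptimal selections, bounds their tail separately by summing a series, and treats horizons below an implicitly defined threshold on their own. The other part carries concentration through the transitions, using a case split, a concavity estimate, and tail bounds at random sample sizes.

Our contribution is a proof that needs none of these steps. Each part becomes one union bound over events at deterministic sample sizes, together with a deterministic estimate. Both tails and all horizons are handled at once, and convergence is a corollary.

We first fix notation, state the theorem, and sketch the argument. Implications and earlier work follow. The complete proof is in the appendix.

## Preliminaries

### Multi-Armed Bandit Problems (MABs)

In round $t$, an agent selects an action $I_t\in[K]=\{1,\dots,K\}$. Let $T_i(t)$ count the selections of $i$ in the first $t$ rounds. The $s$-th selection of $i$ pays $X_{i,s}$, and $\bar X_{i,s}$ is the average of $X_{i,1},\dots,X_{i,s}$.

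**Upper Confidence Bound:** The algorithm selects an action of largest index,

$$
I_{t+1}\in\arg\max_{i\in[K]}\big(\bar X_{i,T_i(t)}+B_{t,T_i(t)}\big),\qquad B_{t,s}=c\,t^{\alpha/\xi}s^{\eta-1}. \tag{1}
$$

An untried action has index $+\infty$, and ties are broken arbitrarily. Cömer et al. take $c=\beta^{1/\xi}$, with $\beta,\xi,\eta$ as in (2) below. We allow any $c>0$. We also use the formula for $B_{t,s}$ at real $t>0$, where it is increasing in $t$.

### Regret and Regret Concentration

The reward collected in $n$ rounds is

$$
n\bar X_n=\sum_{i=1}^K\sum_{s=1}^{T_i(n)}X_{i,s}.
$$

The regret is $n\mu_{i^*}-n\bar X_n$, where $\mu_{i^*}$ is the long-run value of the best action. To bound its tails, we use one published result.

**Hoeffding's inequality** (Hoeffding 1963). If $Z$ is a sum of $n$ independent random variables, each confined to an interval of length $\ell$, then $\mathbb P(|Z-\mathbb EZ|\ge x)\le 2e^{-2x^2/(n\ell^2)}$ for all $x>0$.

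## Theoretical Analysis

We work in the model of Cömer et al. (2025).

**Non-deterministic non-stationary MAB:** Action $i$ has $K_i$ possible successor states. Its successive selections lead to states $J^i_1,J^i_2,\dots$, drawn independently with $\mathbb P(J^i_s=j)=p^i_j$. Let $T^i_j(s)$ count the occurrences of $j$ among $J^i_1,\dots,J^i_s$. The $m$-th transition from $i$ to $j$ pays $X^i_{j,m}$. Thus $X_{i,s}=X^i_{j,T^i_j(s)}$ for $j=J^i_s$.

**Assumptions:** All rewards lie in $[-R,R]$. For all $i$ and $j$, the averages $\bar X^i_{j,n}=\frac1n\sum_{m\le n}X^i_{j,m}$ have two properties.

1. **(Convergence)** $\mathbb E\bar X^i_{j,n}$ tends to a limit $\mu^i_j\in[-R,R]$.
2. **(Concentration)** For common constants $\beta>1$, $\xi>0$, $\frac12\le\eta<1$, all $n\in\mathbb N$, all $z\ge1$, and each choice of sign,

$$
\mathbb P\big(\pm(n\bar X^i_{j,n}-n\mu^i_j)\ge n^\eta z\big)\le\beta z^{-\xi}. \tag{2}
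$$

Put $\mu_i=\sum_jp^i_j\mu^i_j$. As in Cömer et al., the maximizer $i^*$ of $\mu_i$ is taken to be unique, so that $\Delta_{\min}=\min_{i\ne i^*}(\mu_{i^*}-\mu_i)>0$. If $K=1$, set $\Delta_{\min}=\infty$. With $M=\max_iK_i$, define

$$
\beta'=2M\big(\beta+\xi^{\xi/2}\big)\big((3R+1)M\big)^{\xi},\qquad
A=\Big(\frac{2c}{\Delta_{\min}}\Big)^{\frac1{1-\eta}},\qquad
C=1+2R(K-1)(A+2).
$$

**Theorem 1.** *Under these assumptions, run (1) with $\alpha>2$ and $\xi\eta(1-\eta)\le\alpha<\xi(1-\eta)$. Let $\eta''=\frac{\alpha}{\xi(1-\eta)}$, so that $\eta\le\eta''<1$. Then:*

1. *(Convergence) $\mathbb E\bar X_n\to\mu_{i^*}$.*
2. *(Concentration) For every $\xi''\in(0,\alpha]$, $n\in\mathbb N$, and $z\ge1$,*

$$
\mathbb P\big(|n\bar X_n-n\mu_{i^*}|\ge n^{\eta''}z\big)\le\frac{\beta''}{z^{\xi''}},\qquad \beta''=(1+Kc^{-\xi})\,\beta'\,C^{\xi''}>1. \tag{3}
$$

The main theorem of Cömer et al. is the case $c=\beta^{1/\xi}$, $\xi''=\alpha-1$. Our expression for $\beta''$ differs from theirs, but it depends on the same parameters $R,K,\Delta_{\min},\beta,\xi,\alpha,\eta,K_1,\dots,K_K$. As the gap shrinks, it grows like $\Delta_{\min}^{-(\alpha-1)/(1-\eta)}$, a factor that also appears in their expression.

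## Proof Sketch of Theorem 1

**Key Idea:** At the deviation scale $u=n^{\eta''}z$, the first $u$ selections of each action cost only $O(u)$. Every later selection happens after time $u$. It is therefore enough for the confidence intervals to be valid with their width at the single time $u$.

**Step 1: Selection Phase.** Suppose the averages $\bar X_{i,s}$ concentrate. There are $Kn$ intervals $\bar X_{i,s}\pm B_{u,s}$, and each misses $\mu_i$ with probability $O(u^{-\alpha})$. The hypotheses give $u^\alpha\ge nz^\alpha$, so the union bound costs only $O(z^{-\alpha})$. When no interval misses, UCB makes $O(u)$ suboptimal selections. Its reward is then within $O(u)$ of the reward for always selecting $i^*$ (Theorem 2).

**Step 2: Transition Phase.** We replace the random count $T^i_j(n)$ by the number $\lfloor np^i_j\rfloor$, at which (2) applies directly. Each reward added or removed costs at most $R$, and Hoeffding's inequality bounds how many there are (Theorem 3).

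**Step 3: Combining Results.** Step 2 supplies the hypothesis of Step 1. Since rewards are bounded, concentration implies convergence.

## Practical Implications

Theorem 1 gives a simulation budget in closed form. For $\varepsilon>0$ and $\delta\in(0,1)$, we have $|\bar X_n-\mu_{i^*}|<\varepsilon$ with probability at least $1-\delta$ whenever

$$
n^{1-\eta''}\ge\varepsilon^{-1}(\beta''/\delta)^{1/\xi''}.
$$

Because $c$ is arbitrary, the algorithm does not need to know $\beta$ or $\Delta_{\min}$. For example, the bonus $2t^{1/4}s^{-1/2}$ from the experiments of Cömer et al. can be used at every layer of a tree (see the appendix).

## Related Work

The closest works are Cömer et al. (2025), whose theorem and division into two phases we follow, and Shah, Xie, and Xu (2020), who proved the selection step with exponent $\alpha-1$. The journal version of the latter (2022) also treats random transitions by a reduction in an appendix.

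Dam, Maillard, and Kaufmann (2024) prove an analogue for power-mean backups, and Santos et al. (2026) prove one for entropic risk. Both obtain the exponent $\alpha-1$ in our notation. Tran et al. (2026) extend the power-mean analysis to graphs, and they already allow an arbitrary bonus coefficient and adaptive sample counts. Kong and Indelman (2026) give a gap-free analysis of polynomial bonuses for partially observable planning.

Several ideas in our proof are borrowed:

- The index comparison (6) is the usual one for UCB (Auer, Cesa-Bianchi, and Fischer 2002).
- Audibert, Munos, and Szepesvári (2009) bound the tails of selection counts by observing that a frequently selected action is selected late, when the bonus is large. Shah, Xie, and Xu use the same observation.
- A union bound over all sample sizes is standard for UCB with a known horizon (Lattimore and Szepesvári 2020, Chapter 7).
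- The comparison with $n$ rewards of the best action appears in the analyses of Kocsis and Szepesvári and of Shah, Xie, and Xu.

What we add is the observation that the theorem's own hypotheses pay for the plain union bound once the bonus is frozen at time $u$, together with the rounding argument for the transitions.

## Discussion and Conclusion

Polynomial regret concentration under random transitions follows from bounded rewards, Hoeffding's inequality, and two union bounds.

The proof also avoids two delicate points in the original reduction. That reduction applies (2) at a random sample size, which needs a further justification such as independence of rewards and transitions. We use no such independence. It also invokes the deterministic theorem with an enlarged value of $\beta$, and hence with a larger bonus than the stated one. Allowing any $c$ covers both bonuses.

Like the original theorem, ours requires fixed transition probabilities and a unique best action. We do not claim that the exponent $\alpha$ or the constant $\beta''$ is optimal.

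## Appendix A: List of Symbols

| Symbol | Meaning |
|---|---|
| $B_{t,s}$, $c$ | Exploration bonus and its coefficient |
| $K$, $K_i$, $M$ | Number of actions, number of successors of $i$, and $\max_iK_i$ |
| $T_i(t)$, $T^i_j(s)$ | Selection counts and transition counts |
| $\bar X^i_{j,n}$, $\bar X_{i,n}$, $\bar X_n$ | Average reward at a successor, at an action, and at the root |
| $\beta$, $\beta'$, $\beta''$ | Tail constants at these three layers |
| $\mu^i_j$, $\mu_i$, $\mu_{i^*}$ | Limiting values at these three layers |
| $A$, $C$ | Constants defined before Theorem 1 |

## Appendix B: Proof of Theorem 1

Throughout, the assumptions and parameters are those of Theorem 1.

### The Selection Layer

**Assumption: Intermediate Layer.** For all $i\in[K]$, $s\in\mathbb N$, and $y>0$,

$$
\mathbb P\big(|s\bar X_{i,s}-s\mu_i|\ge s^\eta y\big)\le\beta'y^{-\xi}. \tag{4}
$$

Theorem 3 below shows that this always holds.

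**Theorem 2.** *If (4) holds, then for all $n\in\mathbb N$ and $z\ge1$,*

$$
\mathbb P\big(|n\bar X_n-n\mu_{i^*}|\ge Cn^{\eta''}z\big)\le(1+Kc^{-\xi})\,\beta'z^{-\alpha}.
$$

*Proof.* Put $u=n^{\eta''}z\ge1$. Since $\eta''\ge\eta\ge\frac12$ and $\alpha>2$, we have $u\ge n^\eta z$ and $u^\alpha\ge nz^\alpha$. Let $G$ be the event that

$$
|n\bar X_{i^*,n}-n\mu_{i^*}|<u\qquad\text{and}\qquad|\bar X_{i,s}-\mu_i|<B_{u,s}\quad\text{for all }i\in[K],\ s\in[n]. \tag{5}
$$

Apply (4) with $y=z$ to the first condition and with $y=cu^{\alpha/\xi}$ to the other $Kn$. As $\xi>\alpha$,

$$
\mathbb P(\text{not }G)\le\beta'z^{-\xi}+Kn\,\beta'c^{-\xi}u^{-\alpha}\le(1+Kc^{-\xi})\,\beta'z^{-\alpha}.
$$

Now assume $G$. Suppose an action $i\ne i^*$ is selected in a round $t+1\le n$, and $s=T_i(t)\ge u$. The index of $i$ is finite and maximal, so $i^*$ has already been tried: $s^*=T_{i^*}(t)\ge1$. Since $u\le s\le t\le n$ and the bonus increases with time, (5) and (1) give

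$$
\mu_{i^*}<\bar X_{i^*,s^*}+B_{t,s^*}\le\bar X_{i,s}+B_{t,s}<\mu_i+2B_{n,s}. \tag{6}
$$

Hence $\Delta_{\min}<2cn^{\alpha/\xi}s^{\eta-1}$, which rearranges to $s<An^{\eta''}\le Au$. So $i$ is selected only while its count is below $\max\{1,A\}u$, and therefore $T_i(n)\le(A+2)u$.

Both $n\bar X_n$ and $n\bar X_{i^*,n}$ are sums of $n$ numbers in $[-R,R]$, and they share the first $T_{i^*}(n)$ rewards of $i^*$. Thus, on $G$,

$$
|n\bar X_n-n\mu_{i^*}|\le|n\bar X_{i^*,n}-n\mu_{i^*}|+2R\sum_{i\ne i^*}T_i(n)<Cu.\qquad\square
$$

### The Transition Layer

**Theorem 3.** *The bound (4) holds.*

*Proof.* Fix $i$, $n\in\mathbb N$, and $z\ge1$. Write $N_j=T^i_j(n)$, $m_j=\lfloor np^i_j\rfloor$, and $S_j(m)=\sum_{r\le m}X^i_{j,r}$. Then

$$
n\bar X_{i,n}-n\mu_i=\sum_{j=1}^{K_i}\big(S_j(N_j)-np^i_j\mu^i_j\big).
$$

Replacing $S_j(N_j)$ by $S_j(m_j)$ costs at most $R|N_j-m_j|\le R|N_j-np^i_j|+R$. Replacing $np^i_j\mu^i_j$ by $m_j\mu^i_j$ costs at most $R$. Hence

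$$
|S_j(N_j)-np^i_j\mu^i_j|\le|S_j(m_j)-m_j\mu^i_j|+R|N_j-np^i_j|+2R. \tag{7}
$$

The number $m_j\le n$ is deterministic, and $N_j$ is binomial with mean $np^i_j$. So (2) and Hoeffding's inequality give

$$
\begin{aligned}
\mathbb P\big(|S_j(m_j)-m_j\mu^i_j|\ge n^\eta z\big)&\le2\beta z^{-\xi},\\
\mathbb P\big(|N_j-np^i_j|\ge n^\eta z\big)&\le2e^{-2z^2}\le2\xi^{\xi/2}z^{-\xi}.
\end{aligned}
$$

The first event is empty if $m_j=0$. The second line uses $\eta\ge\frac12$ and $e^{2z^2}\ge(e^{z^2/\xi})^{\xi/2}\ge(z^2/\xi)^{\xi/2}$.

If none of these $2K_i$ events occurs, the right side of (7) is below $(3R+1)n^\eta z$ for every $j$. By a union bound,

$$
\mathbb P\big(|n\bar X_{i,n}-n\mu_i|\ge(3R+1)Mn^\eta z\big)\le2M\big(\beta+\xi^{\xi/2}\big)z^{-\xi}.
$$

This is (4) for $y=(3R+1)Mz$. For $0<y<(3R+1)M$, the right side of (4) exceeds $1$. $\square$

*Proof of Theorem 1.* If $z<C$, the bound in (3) exceeds $1$. If $z\ge C$, Theorem 3 lets us apply Theorem 2 with $z/C$ in place of $z$, and $(C/z)^\alpha\le(C/z)^{\xi''}$ gives (3).

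For fixed $\varepsilon>0$ and large $n$, take $z=\varepsilon n^{1-\eta''}$ in (3). This shows that $\bar X_n\to\mu_{i^*}$ in probability. Since $|\bar X_n|\le R$, the expectations converge as well. $\square$

### Induction Over Layers

The conclusion (3) has the form of the hypothesis (2), so Theorem 1 can be iterated as in the earlier work. Consider a finite tree with $H$ decision layers, fixed transition probabilities, a unique best action at each decision node, and i.i.d. rewards in $[-R,R]$ at each leaf. Let every decision node use the bonus $c\,t^{1/4}s^{-1/2}$, where $t$ counts its own visits.

**Induction Start.** By Hoeffding's inequality, the leaves satisfy both assumptions with $\eta=\frac12$, $\xi=3\cdot4^H$, and a suitable $\beta$.

**Induction Step.** Suppose one layer satisfies them with $\eta=\frac12$ and some $\xi>8$. The bonus in the layer above is (1) with $\alpha=\xi/4>2$. By Theorem 1, that layer satisfies them with $\eta=\frac12$, exponent $\xi/4$, and the largest $\beta''$ among its nodes.

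After $H$ steps, the root has exponent $3$. Integrating its tail bound gives $\mathbb E|\bar X_n-\mu_{i^*}|=O(n^{-1/2})$.
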